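# Exceptional stepsizes of the modified relaxed projection algorithms for the split feasibility problem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Dong, Yao and He proved the weak convergence of a fixed-step and a variable-step relaxed projection algorithm for the split feasibility problem. We determine how strong convergence can depend on the stepsize. Normalize the operator to have norm one, and call a stepsize exceptional if the fixed-step algorithm generates with it some sequence that does not converge strongly. We prove that every subset of $(0,2)$ is the exceptional set of some problem, and that in separable spaces the exceptional sets are precisely the analytic sets. For example, strong convergence may be guaranteed exactly for the rational stepsizes. With suitable parameters, either algorithm can converge strongly from all starting points on a problem on which the other fails to do so. No such dependence occurs if each of the two constraint functions has a Slater point.

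**Keywords** Split feasibility problem · Relaxed projection methods · CQ method · Strong convergence · Stepsize · Analytic set

## 1 Introduction

Given real Hilbert spaces $\mathcal H_1,\mathcal H_2$, closed convex sets $C\subset\mathcal H_1$, $Q\subset\mathcal H_2$ and a nonzero bounded linear operator $A:\mathcal H_1\to\mathcal H_2$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

$$\Gamma=\{x\in C: Ax\in Q\}. \tag{1}$$

Byrne's CQ algorithm [2] is the iteration

$$x_{n+1}=P_C(x_n-\gamma A^*(I-P_Q)Ax_n),\qquad 0<\gamma<2/L,\quad L=\|A\|^2. \tag{2}$$

When $C=\{c\le0\}$ and $Q=\{q\le 0\}$, Yang [3] replaced the two sets by half-spaces obtained by linearizing $c$ and $q$. Qu and Xiu [4] added a line search and a second projection. Dong, Yao and He [5] modified both methods and proved their weak convergence in Hilbert spaces. In their experiments the variable-step algorithm needed many more iterations than the fixed-step one. They suggested that small accepted steps might be responsible, and left the matter for later work [5, Sect. 5].

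This leads us to ask how much the stepsize can matter on a fixed problem, and in particular whether it can decide between weak and strong convergence in the theorems of [5].

Two lines of earlier work bear on this question. First, Hundal [6] showed that alternating projections, a special case of (2), need not converge strongly. His example was transferred to other methods in [7], and Bauschke and Tung [8] recently gave a simpler family of examples. These results exhibit failure, but not failure for some stepsizes together with success from every starting point for others. Second, the theory of asymptotic equivalence [9–11] shows that many discretizations of a nonexpansive flow share its strong convergence. This suggests that the stepsize should be irrelevant.

We show that it is irrelevant when $c$ and $q$ separately satisfy error bounds (Theorem 3.1). Under the assumptions of [5] alone, however, the set of fixed stepsizes for which strong convergence fails is arbitrary. In separable spaces the only restriction is that it be analytic (Theorem 5.1). To our knowledge this is new even for Yang's algorithm, which is included.

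**Remark 1.1** In our examples $C$ is the product of a ray and a ball, $q$ is a linear function on $\mathbb R^2$, and $A$ has rank one. The iteration (2) converges linearly on them for every stepsize. The whole effect comes from the function $c$ that describes $C$.

Section 2 contains the algorithms and three lemmas. Section 3 treats problems with error bounds. The main construction is in Sect. 4. In Sect. 5 we deduce the classification and compare the two algorithms.

## 2 Preliminaries

As in [5], we assume throughout that:

(A1) $\Gamma\neq\emptyset$.

(A2) $C=\{c\le0\}$ and $Q=\{q\le0\}$, where $c:\mathcal H_1\to\mathbb R$ and $q:\mathcal H_2\to\mathbb R$ are convex and bounded on bounded sets.

Thus $c$ and $q$ are subdifferentiable, and their subgradients are bounded on bounded sets. Given $x_n$, choose any $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(Ax_n)$, and put

$$C_n=\{x:c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad Q_n=\{y:q(Ax_n)+\langle\eta_n,y-Ax_n\rangle\le0\},$$

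and $F_n=A^*(I-P_{Q_n})A$. Let $\alpha_n\ge0$ satisfy $\sum\alpha_n^2<\infty$, and fix $n_0$ with $\alpha_n\le1/20$ for $n\ge n_0$.

**Algorithm 2.1** ([5, Algorithm 3.1]) *For $\gamma\in(0,2/L)$, let*

$$x_{n+1}=\alpha_nP_{C_n}x_n+(1-\alpha_n)P_{C_n}(x_n-\gamma F_n(x_n)).$$

**Algorithm 2.2** ([5, Algorithm 4.1]) *For $\gamma>0$, $l\in(0,1)$ and $\mu\in(0,\sqrt2/2)$, let $\beta_n$ be the largest of $\gamma,\gamma l,\gamma l^2,\dots$ for which $y_n=P_{C_n}(x_n-\beta_nF_n(x_n))$ satisfies*

$$\beta_n\|F_n(x_n)-F_n(y_n)\|\le\mu\|x_n-y_n\|, \tag{3}$$

*and let*

$$x_{n+1}=\alpha_ny_n+(1-\alpha_n)P_{C_n}(x_n-\beta_nF_n(y_n)).$$

The further restriction $\gamma<\sqrt2/\|A\|$ imposed on Algorithm 2.1 in [5] will not be needed. For $\alpha_n\equiv0$ we recover the methods of [3] and [4].

**Definition 2.1** For a given problem and given $\{\alpha_n\}$, the *exceptional set* consists of those $\gamma\in(0,2/L)$ for which Algorithm 2.1, with some starting point and some choice of subgradients, does not converge strongly.

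Recall that a subset of $\mathbb R$ is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. Borel sets are analytic, and so are continuous images of Borel subsets of complete separable metric spaces [12, Sect. 14].

The first lemma extends the usual estimates from [3, 4] to reference points that need not be solutions.

**Lemma 2.1** *Put $r_n(z)=d(z,C_n)+d(Az,Q_n)$. For either algorithm there are $K_1,K_2>0$, depending only on $L$ and the parameters, such that*

$$\|x_{n+1}-x_n\|\le K_2r_n(x_n)\qquad(n\ge0), \tag{4}$$

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-K_1r_n(x_n)^2+K_2r_n(x_n)r_n(z)\qquad(n\ge n_0,\ z\in\mathcal H_1). \tag{5}$$

*The same holds for (2), with $C_n=C$ and $Q_n=Q$.*

*Proof* Drop the index $n$, and write $P=P_{C_n}$, $D(z)=d(z,C_n)$ and $G(z)=d(Az,Q_n)$. Then $\|F(x)\|\le\sqrt L\,G(x)$. The variational characterization of projections gives, for all $w,z$,

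$$\langle F(w),z-w\rangle\le G(w)G(z)-G(w)^2, \tag{6}$$

$$\|Pw-z\|^2\le\|w-z\|^2-\|w-Pw\|^2+2D(w)D(z). \tag{7}$$

Below, $\mathcal E$ denotes a term bounded by a constant times $r(x)r(z)$.

For Algorithm 2.1, let $w=x-\gamma F(x)$. By (6) and (7),

$$\|Pw-z\|^2\le\|x-z\|^2-\gamma(2-\gamma L)G(x)^2-D(w)^2+\mathcal E,\qquad \|Px-z\|^2\le\|x-z\|^2+\mathcal E.$$

Since $r(x)=O(G(x)+D(w))$, convexity of the squared norm gives (5). Both $Px$ and $Pw$ are within $O(r(x))$ of $x$, which gives (4). This argument also covers (2).

For Algorithm 2.2, $F$ is $L$-Lipschitz, so $\min\{\gamma,\mu l/L\}\le\beta\le\gamma$. Let $p=P(x-\beta F(y))$. The numbers $\|x-y\|$, $G(y)$ and $\|x-p\|$ are $O(r(x))$, which gives (4). Conversely, $r(x)=O(\|x-y\|+G(y))$.

From $\langle x-\beta F(x)-y,p-y\rangle\le0$ and (3) we get

$$-\|x-p\|^2+2\beta\langle F(y),y-p\rangle\le-(1-\mu^2)\|x-y\|^2.$$

Hence (6) and (7) yield

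$$\|p-z\|^2\le\|x-z\|^2-(1-\mu^2)\|x-y\|^2-2\beta G(y)^2+\mathcal E.$$

Also, by (3) and two uses of (6),

$$\beta\langle F(x),z-y\rangle\le\beta\langle F(x),z-x\rangle+\beta\langle F(y),x-y\rangle+\mu\|x-y\|^2\le\mu\|x-y\|^2+\mathcal E.$$

So (7) gives $\|y-z\|^2\le\|x-z\|^2-(1-2\mu)\|x-y\|^2+\mathcal E$. For $n\ge n_0$ we have $(1-\alpha_n)(1-\mu^2)+\alpha_n(1-2\mu)\ge0.4$, and (5) follows by convexity. □

**Remark 2.1** Let $z\in\Gamma$. Then $r_n(z)=0$, so $\|x_n-z\|$ is nonincreasing for $n\ge n_0$ and $\sum r_n(x_n)^2<\infty$. By (4) and $r_n(x_n)\le(1+\sqrt L)\|x_n-z\|$, sequences whose starting points lie in a bounded set stay in a common bounded set. Since $c(x_n)_+=\|\xi_n\|\,d(x_n,C_n)$, and likewise for $q$,

$$\sum_n\left(\|x_{n+1}-x_n\|^2+c(x_n)_+^2+q(Ax_n)_+^2\right)<\infty. \tag{8}$$

All weak cluster points therefore lie in $\Gamma$, and $\{x_n\}$ converges weakly to a point of $\Gamma$, as in [5].

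For $\epsilon>0$ and $y\in\mathbb R^2$, define

$$\Phi_\epsilon(y)=\max_{0\le\theta\le\pi/2}e^{-\theta/\epsilon}(y_1\sin\theta-y_2\cos\theta),\qquad \Psi_\epsilon(y)=\max_{0\le\theta\le\pi/2}e^{\epsilon\theta}(y_1\cos\theta+y_2\sin\theta).$$

The function $\Phi_\epsilon$ is convex, 1-Lipschitz and nonincreasing in $y_2$. Moreover,

$$y_1\le\Psi_\epsilon(y)\le e^{2\epsilon}\big((y_1)_++(y_2)_+\big). \tag{9}$$

**Lemma 2.2** *If $y_1>0$, then $\Phi_\epsilon$ is differentiable at $y$, and $\Psi_\epsilon(y-s\nabla\Phi_\epsilon(y))\ge\Psi_\epsilon(y)$ for every real $s$.*

*Proof* Let $\varphi\in(-\pi/2,\pi/2)$ be the polar angle of $y$. The derivatives in $\theta$ of both maximized expressions are positive multiples of $\sin(\varphi+\arctan\epsilon-\theta)$. So the two maxima are attained at the same unique $\theta$. Hence $\nabla\Phi_\epsilon(y)$ exists and is a multiple of $(\sin\theta,-\cos\theta)$. A move in that direction does not change $y_1\cos\theta+y_2\sin\theta$. □

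**Lemma 2.3** *For each $S'\subset\mathbb R$ there are a Hilbert space $W$, a closed subset $X$ of its unit sphere and a continuous surjection $\chi:X\to S'$ such that, for every $k\ge1$,*

$$u\sim_ku'\iff\langle u,u'\rangle\ge1-2^{-k}$$

*defines an equivalence relation on $X$. If $S'$ is analytic, $W$ can be taken separable.*

*Proof* In general, let $X$ be the standard basis of $W=\ell^2(S')$. If $S'$ is nonempty and analytic, let $W$ instead have an orthonormal basis $\{f_s\}$ indexed by the nonempty finite words $s$ over $\mathbb N$. For $\iota\in\mathbb N^{\mathbb N}$ put $u_\iota=\sum_{j\ge1}2^{-j/2}f_{\iota|j}$, where $\iota|j$ is the initial segment of length $j$. Then $\langle u_\iota,u_{\iota'}\rangle=1-2^{-j}$, where $j$ is the length of the longest common initial segment. Thus $X=\{u_\iota\}$ is complete and homeomorphic to $\mathbb N^{\mathbb N}$, and $\sim_k$ means agreement of the first $k$ terms. □

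## 3 A class of problems on which the stepsize is irrelevant

In this section we suppose that on each bounded set, for some constant $K$,

$$d(x,C)\le Kc(x)_+,\qquad d(y,Q)\le Kq(y)_+. \tag{10}$$

Nothing further is assumed about the relative position of $A(C)$ and $Q$.

**Remark 3.1** Condition (10) holds if each of $c$ and $q$ takes a negative value, as in the test problem of [5]. Indeed, if $c(\hat x)<0<c(x)$, then $x+\theta(\hat x-x)\in C$ for $\theta=c(x)/(c(x)-c(\hat x))$.

**Theorem 3.1** *Assume (10). Fix one of the methods (2), Algorithm 2.1 and Algorithm 2.2, together with its parameters. Suppose that from each starting point it generates at least one strongly convergent sequence. Then every sequence generated by any of the three methods, with any admissible parameters, converges strongly. In particular, the exceptional set is empty or all of $(0,2/L)$.*

*Proof* We restart one method from a late iterate of the other, as in the almost-orbit arguments of [9–11]. Since the relaxed iterations need not be nonexpansive, we compare the two sequences by means of (5).

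Put $V(z)=d(z,C)+d(Az,Q)$. Then $r_n\le V$, and (10) gives $V(x_n)=O(r_n(x_n))$ on bounded sets. Let $\{x_n\}$ be generated by any of the methods, so that $\sum V(x_n)^2<\infty$. We may assume that $V(x_n)>0$ for all $n$, since otherwise the sequence is eventually constant.

Take $n_0$ valid for both methods and let $N\ge n_0$. Let $\{z_m\}$ be a strongly convergent sequence of the fixed method with $z_0=x_N$. By Remark 2.1, there are $K_1,K_2>0$ independent of $N$ such that each of the two sequences, written $\{w_n\}$, satisfies

$$\|w_{n+1}-z\|^2\le\|w_n-z\|^2+V(w_n)\big(K_2V(z)-K_1V(w_n)\big)\qquad(n\ge n_0). \tag{11}$$

As $V$ is Lipschitz, (4) also gives $\|z_{n_0}-x_N\|=O(V(x_N))$.

Starting from $(n,m)=(N,n_0)$, move through pairs of indices by the following rule.

- If $K_1V(z_m)\ge K_2V(x_n)$, increase $m$ by one. By (11), $\|x_n-z_m\|$ does not increase.
- Otherwise increase $n$ by one. By (11), $\|x_n-z_m\|^2$ increases by at most $(K_2^2/K_1)V(x_n)^2$.

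Since $V(z_m)\to0$, every $n\ge N$ is reached. We obtain nondecreasing indices $m(n)$ with

$$\|x_n-z_{m(n)}\|^2\le K\sum_{j\ge N}V(x_j)^2\qquad(n\ge N),$$

where $K$ is independent of $N$. The sequence $\{z_{m(n)}\}$ converges strongly, and the right side tends to zero as $N\to\infty$. Hence $\{x_n\}$ is a Cauchy sequence. □

## 4 A problem with prescribed exceptional stepsizes

Let $W$ be a Hilbert space and $\mathcal H_1=\ell^2\oplus W$. We write its elements as

$$x=te_0+\sum_{j\ge1}x(j)e_j+v,\qquad v\in W,$$

and denote the corresponding components of $x_n$ by $t_n$, $x_n(j)$ and $v_n$. For $\sigma\in(0,1/2]$, take $\mathcal H_2=\mathbb R^2$ and

$$Ax=(t,0),\qquad q(y)=\sqrt\sigma\,y_1+\sqrt{1-\sigma}\,y_2,\qquad C=\{te_0+v:t\ge0,\ \|v\|\le1\}. \tag{12}$$

Then $\|A\|=1$, $F_n(x)=\sigma t_+e_0$, and $\Gamma$ is the closed unit ball of $W$. After its first step, the iteration (2) simply multiplies $t$ by $1-\sigma\gamma$.

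We assume that $\sigma\gamma<1$, which is automatic for Algorithm 2.1. Define the *effective stepsize* $\lambda\in(0,1)$ by

$$\lambda=\sigma\gamma\quad\text{for Algorithm 2.1},\qquad\lambda=b(1-b)\quad\text{for Algorithm 2.2},$$

where $b$ is the largest of the numbers $\sigma\gamma l^m$, $m\ge0$, not exceeding $\mu$.

**Theorem 4.1** *Let $S\subset(0,1)$. There are a Hilbert space $W$, separable if $S$ is analytic, and a function $c$ satisfying (A2) for the set $C$ in (12), with the following property. For every $\sigma\in(0,1/2]$ and either algorithm with $\sigma\gamma<1$:*

(i) *if $\lambda\notin S$, every generated sequence converges strongly;*

(ii) *if $\lambda\in S$, some generated sequence does not converge strongly.*

We first construct $c$ and prove two lemmas. Put $\kappa=-\log_2(1-\lambda)$, and let $S'\subset(0,\infty)$ be the image of $S$ under this change of variable. Take $W,X,\chi$ from Lemma 2.3.

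Choose intervals $I_k=[\kappa_k-\rho_k,\kappa_k+\rho_k]$, $k\ge1$, with $0<\rho_k\to0$ and $\kappa_k\ge3\rho_k$, such that every positive number lies in infinitely many of them. For instance, list the intervals of radius $1/j$ and centre $i/j$ with $3\le i\le j^2$. Set

$$X_k=\{u\in X:\ u\sim_ku'\text{ for some }u'\in X\text{ with }|\chi(u')-\kappa_k|\le3\rho_k\},\qquad p_k(v)=\sup_{u\in X_k\cup\{0\}}\langle u,v\rangle.$$

Let $\epsilon_k=8^{-k}$, $\phi_k=\epsilon_ke^{-\pi/(2\epsilon_k)}$ and $w_1=1$. Given $w_k$, choose integers $N_k,J_k$ and define the remaining numbers in the following order:

$$\begin{gathered}\sqrt{N_k}\ge\max\{(w_k\epsilon_k^2)^{-2},\ \phi_k^{-2},\ k/\rho_k,\ \kappa_k\},\qquad\delta_k^\pm=2^{-(\kappa_k\mp2\rho_k)N_k},\\ J_k\ge N_k^2+(\delta_k^-\phi_k)^{-2},\qquad\omega_k=32^{-J_k},\qquad w_{k+1}=w_k\omega_k^5.\end{gathered} \tag{13}$$

Note that $\rho_kN_k\ge k\sqrt{N_k}$ and $\delta_k^-<\delta_k^+\le2^{-k\sqrt{N_k}}=o(\epsilon_k)$.

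Let $h_N(r)=r^2$ for $r\ge2^{-N}$, and extend $h_N$ to the left by its tangent line. It is convex and increasing. Where it is positive, its Newton map is

$$r-h_N(r)/h_N'(r)=\tfrac12\max\{r,2^{-N}\}. \tag{14}$$

Thus Newton's method halves $r$ until $r\le2^{-N}$, and then reaches the zero of $h_N$ in one step. Put

$$Z_k=\{x:\ x(j)=0\text{ for }1\le j<k,\ \ x(k)\ge0,\ \ \|v\|\le1+\epsilon_k\}.$$

The *pieces of stage $k$* are the five convex functions

$$\begin{aligned}T_k(x)&=h_{N_k}\big(d(x,Z_k)-\epsilon_k\big),\\ U_k(x)&=h_{N_k^2}\big(p_k(v)-1-\epsilon_k/2\big),\\ B_k(x)&=\big(\delta_k^-R_k(x)-t\big)_+^2,\\ D_k(x)&=\big(\delta_k^+(x(k)-\epsilon_k)-t\big)_+^2,\\ R_k(x)&=\Phi_{\epsilon_k}\big(x(k)-\epsilon_k,\ x(k+1)+\epsilon_k\big).\end{aligned}$$

We order them as $T_1,U_1,B_1,D_1,R_1,T_2,\dots$ and define

$$c=\sup_{k\ge1}\ w_k\max\{T_k,\ \omega_kU_k,\ \omega_k^2B_k,\ \omega_k^3D_k,\ \omega_k^4R_k\}.$$

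On any bounded set the pieces are uniformly bounded and uniformly Lipschitz. Hence $c$ is convex, nonnegative and bounded on bounded sets.

If $c(x)=0$, then $d(x,Z_k)\le2\epsilon_k$ for all $k$, so all $x(j)$ vanish and $\|v\|\le1$. The pieces $D_k$ then force $t\ge0$. Conversely, every piece is nonpositive on $C$. Thus $\{c\le0\}=C$.

A piece is *active* at $x\notin C$ if its weighted value equals $c(x)$. Near such a point, $c$ is a maximum of finitely many weighted pieces. Therefore $\partial c(x)$ is the convex hull of the weighted subdifferentials of the active pieces.

We shall use two direct consequences of the definitions.

(P1) If $x(k)\ge2\epsilon_k$, then $R_k(x)\ge\phi_k$.

(P2) If $t>0$ and $d(x,Z_k)\le2\epsilon_k$, then for $j<k$ the values of $T_j,U_j,R_j$ and the expressions inside the positive parts in $B_j,D_j$ are negative. In particular, no piece of an earlier stage is active.

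For (P1), take $\theta=\pi/2$ in $\Phi_{\epsilon_k}$. For (P2), note that $Z_k\subset Z_j$, that $\|v\|\le1+3\epsilon_k<1+\epsilon_j/2$, and that $x(j)-\epsilon_j<0<x(j+1)+\epsilon_j$.

**Remark 4.1** A sequence that is not strongly convergent has to carry part of its norm through $x(1),x(2),\dots$. Doing this by slow rotations is the idea behind Hundal's example [6]. We also use the fact that squaring a function halves its subgradient projection step; see [13].

The new ingredient is a test of the stepsize before each rotation. The piece $T_k$ stays active for about $N_k$ steps, during which $t$ decays to roughly $2^{-\kappa N_k}$. If $t$ is then far above $\delta_k^+$, the piece $R_k$ performs the rotation. If it is far below $\delta_k^-$, the piece $B_k$ does. Well between the two thresholds, $D_k$ drains the coordinate $x(k)$. The piece $U_k$ prevents this by adding a long delay, but only when $v$ is close to a vector that codes a nearby element of $S'$.

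**Lemma 4.1** *Let $c(x_n)>0$. Put $d_n=c(x_n)/\|\xi_n\|$ and $\nu_n=-\langle\xi_n,e_0\rangle/\|\xi_n\|\in[0,1]$. Then $x_{n+1}$ lies on the boundary hyperplane of $C_n$, and for some real $s_n$,*

$$x_{n+1}=x_n-s_ne_0-(d_n+\nu_ns_n)\,\xi_n/\|\xi_n\|. \tag{15}$$

*For $n\ge n_0$ the following also hold.*

(a) *$0\le s_n\le(t_n)_++d_n$, and $s_n>0$ implies $t_{n+1}>0$.*

(b) *If $t_n>0$, then $t_{n+1}\ge(1-\sigma\gamma)t_n$.*

(c) *If $t_n>0$ and $\nu_n=0$, then $t_{n+1}/t_n$ is bounded above by a constant less than one. For Algorithm 2.1 this ratio is $1-\lambda+O(\alpha_n)$. For Algorithm 2.2 it is at least $0.7$, and it is $1-\lambda+O(\alpha_n)$ whenever $d_n/t_n$ is below a positive constant.*

*Proof* The function $c$ is nonincreasing in $t$. So $\nu_n\ge0$, and all points $x_n-se_0$ with $s\ge0$ lie outside $C_n$. On these points $P_{C_n}$ is the affine projection onto the boundary hyperplane. For Algorithm 2.1 this gives (15) with $s_n=(1-\alpha_n)\sigma\gamma(t_n)_+$, and (a)–(c) follow.

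For Algorithm 2.2, put $b_n=\sigma\beta_n<1$. The $e_0$-coordinate of $y_n$ is

$$\bar t=t_n-b_n(1-\nu_n^2)(t_n)_++\nu_nd_n.$$

We obtain (15) with $s_n=b_n\big(\alpha_n(t_n)_++(1-\alpha_n)\bar t_+\big)$, and

$$t_{n+1}=\bar t-(1-\alpha_n)b_n(1-\nu_n^2)\big(\bar t_+-(t_n)_+\big).$$

If $t_n>0$, this lies between $t_n$ and $\bar t\ge(1-\sigma\gamma)t_n$. If $t_n\le0<s_n$, then $\bar t>0$, and so $t_{n+1}>0$. This proves (a) and (b).

In case (c), $t_{n+1}/t_n=1-b_n+(1-\alpha_n)b_n^2\ge0.7$. For a trial value $b'=\sigma\gamma l^m$, the test (3) reads

$$b'^2t_n\le\mu\big(b'^2t_n^2+d_n^2\big)^{1/2}.$$

It holds if $b'\le\mu$, so $b\le b_n\le\sigma\gamma$. For each of the finitely many $b'>\mu$ it fails when $d_n/t_n$ is small, and then $b_n=b$. This proves (c). □

Write $\xi_n$ as a positive combination of subgradients $\zeta_f$ of active pieces $f$, and put $\hat f=f(x_n)+\langle\zeta_f,x_{n+1}-x_n\rangle\le f(x_{n+1})$. By Lemma 4.1, the same combination of the numbers $\hat f$ vanishes. This gives a third property.

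(P3) Some active piece has $\hat f\ge0$, and some active piece has $\hat f\le0$. If $f=g^2$ near $x_n$ with $g$ convex and positive, then $\hat f\ge0$ implies $g(x_{n+1})\ge g(x_n)/2$.

Now fix a generated sequence with $c(x_n)>0$ for all $n\ge n_1$, where $n_1\ge n_0$. From here on, $K$ and the constants in $O(\cdot)$ may depend on the sequence and the parameters, but not on $k$ or $n$. All pieces are at most $K$ along the sequence, and $\omega_k=32^{-J_k}$. Hence, for large $k$:

(P4) If a piece of stage $k$ is at least $20^{-J_k}$ at $x_n$, then no later piece is active at $x_n$.

By (13), each of $4^{-N_k^2}$, $\phi_k$ and $16^{-J_k}(\delta_k^-\phi_k/2)^2$ exceeds $20^{-J_k}$ for large $k$.

Let $m_k\le\infty$ be the first $n\ge n_1$ at which a piece later than $T_k$ is active. Then $m_k\to\infty$. The pieces up to $T_k$ are nonincreasing in $x(k)$ and independent of $x(j)$ for $j>k$. So (15) gives

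$$x_n(k)\text{ is nondecreasing and }x_n(j)=x_{n_1}(j)\text{ for }j>k,\qquad n_1\le n\le m_k. \tag{16}$$

When the stage $k$ is fixed, we write $\Delta_n=d(x_n,Z_k)-\epsilon_k$. If $m_k<\infty$, we put $a_k=x_{m_k}(k)$. In that case, for large $k$, (P4) gives

$$\Delta_{m_k}\le2^{-N_k}. \tag{17}$$

**Lemma 4.2** *Suppose that $m_k<\infty$ and $a_k\ge2^{-k}$ for all large $k$. Then $t_n>0$ for all large $n$, and*

$$\log_2t_{m_k}=-\kappa N_k+O(\sqrt{N_k}). \tag{18}$$

*Proof* Suppose first that $t_n\le0$ for all $n\ge n_1$. Then $s_n=0$ for these $n$, by Lemma 4.1(a). Fix a large $k$. Every piece up to $D_k$ is nonincreasing in the direction $e_k+\delta_k^+e_0$. Thus $x_n(k)+\delta_k^+t_n$ is nondecreasing from $m_k$ on, as long as no later piece has been active. During this time

$$x_n(k)\ge2^{-k}-K\delta_k^+\ge2\epsilon_k,\qquad\text{so}\qquad D_k(x_n)\ge(\delta_k^+\epsilon_k)^2.$$

By (P4) and induction, this continues forever, contrary to $c(x_n)\to0$. Hence some $t_n$ with $n\ge n_1$ is positive, and so are all later ones. We increase $n_1$ so that $t_{n_1}>0$. This does not change $m_k$ for large $k$.

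Let $n'$ be the first $n\ge n_1$ with $\Delta_n\le\epsilon_k$. By (17), $n'\le m_k$. For large $k$ we have $n'>n_1$, since otherwise $x_{n_1}\in C$. For $n_1\le n<n'$ we have $c(x_n)\ge w_k\epsilon_k^2$. Hence (8), (13) and Lemma 4.1(b) give

$$n'=O(\sqrt{N_k}),\qquad\log_2t_{n'}=O(\sqrt{N_k}).$$

Apply (P3) to step $n'-1$. By (P2) at $x_{n'}$, an active piece with $\hat f\ge0$ cannot belong to an earlier stage, so it is $T_k$. Therefore $\epsilon_k/2<\Delta_{n'}\le\epsilon_k$.

By (P2) and induction, $T_k$ is the only active piece for $n'\le n<m_k$, and $\Delta_n$ follows the Newton map (14). Together with (17), this gives

$$m_k-n'=N_k+O(k).$$

In these steps $\nu_n=0$ and $d_n\le2^{n'-n}$. For Algorithm 2.2, Lemma 4.1(c) implies $d_n/t_n\le(5/7)^{n-n'}/t_{n'}$. So for both algorithms, all but $O(\sqrt{N_k})$ of the steps satisfy

$$\log_2(t_{n+1}/t_n)=-\kappa+O(\alpha_n).$$

In the remaining steps this logarithm is bounded. Finally, $\sum_{n'\le n<m_k}\alpha_n=O(\sqrt{N_k})$ by the Cauchy–Schwarz inequality, and $k\le\sqrt{N_k}$. Summation gives (18). □

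*Proof of Theorem 4.1(i)* Let $\kappa\notin S'$, and suppose that a generated sequence does not converge strongly. Its weak limit lies in $\Gamma$, so $t_n\to0$ and $x_n(j)\to0$ for each $j$.

For $n\ge n_0$ we have $\|x_{n+1}-z\|\le\|x_n-z\|$ for every $z$ in the unit ball of $W$. Expanding and maximizing over $z$, as in the standard argument for Fejér monotone sequences [14], we get

$$2\|v_{n+1}-v_n\|\le\|x_n\|^2-\|x_{n+1}\|^2.$$

Thus $v_n$ converges strongly to some $v_\infty$ with $\|v_\infty\|\le1$. It follows that

$$\sum_{j\ge1}x_n(j)^2\to a^2\quad\text{for some }a>0. \tag{19}$$

In particular, $c(x_n)>0$ eventually. By (16) and (19), every $m_k$ is finite. By (16), (17) and (19), $|a_k|\to a$. Since $a_k\ge x_{n_1}(k)\to0$, we get $a_k\to a$. So Lemma 4.2 applies.

From now on, $k$ tends to infinity through the indices with $\kappa\in I_k$. By (13) and (18),

$$t_{m_k}/\delta_k^-\to\infty,\qquad t_{m_k}/\delta_k^+\to0. \tag{20}$$

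**Claim 1** *For large $k$, $U_k(x_n)<0$ for all $n\ge m_k$.*

It suffices to show that $\limsup p_k(v_\infty)<1$. Otherwise, along a subsequence, there are $u_k\in X_k$ with $\langle u_k,v_\infty\rangle\to1$, so that $u_k\to v_\infty$. Choose $u_k'\sim_ku_k$ with $|\chi(u_k')-\kappa_k|\le3\rho_k$. Then $u_k'\to v_\infty$ and $\chi(u_k')\to\kappa$. As $X$ is closed and $\chi$ is continuous, $\kappa=\chi(v_\infty)\in S'$. This contradiction proves Claim 1.

Put $g(x)=\delta_k^+(x(k)-\epsilon_k)-t$.

**Claim 2** *For large $k$ and $m_k\le n\le m_k+J_k$,*

$$\Delta_n\le2^{-N_k},\qquad g(x_n)\ge4^{m_k-n}\delta_k^+a/2,\qquad t_n\ge(1-\sigma\gamma)t_{m_k}. \tag{21}$$

*Moreover, $t_{n+1}\ge\delta_k^+a/3$ in all but at most one of the steps $m_k\le n<m_k+J_k$.*

For $n=m_k$, (21) follows from (17), (20) and $a_k\to a$. Assume it up to some $n<m_k+J_k$. In all steps from $m_k$ to $n$, earlier stages are inactive by (P2), and $U_k$ is inactive by Claim 1. Also $B_k$ vanishes by (20), and the pieces after $D_k$ are inactive by (P4). Therefore

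$$\xi_n=(1-\theta)\xi^T+\theta\xi^D,\qquad0\le\theta\le1,$$

where $\xi^T$ and $\xi^D$ are the weighted gradients of $T_k$ and $D_k$, and an inactive piece is omitted.

If $\theta=0$, then $T_k(x_{n+1})=0$ by (14), and $g$ does not decrease.

Let $\theta>0$. Since $x_n(k)>0$, the vector $\xi^T$, if present, is orthogonal to $e_0$ and $e_k$, and hence to $\xi^D=2c(x_n)\nabla g/g(x_n)$. Its norm is $2^{1-N_k}w_k\ge\|\xi^D\|$. Thus

$$Y:=\frac{\|\xi^D\|^2}{\|\xi_n\|^2}\le\frac1{(1-\theta)^2+\theta^2},$$

which implies $Y\le2$, $\theta Y\le3/2$ and $\theta^2Y\le1$. Substitution in (15) gives

$$g(x_{n+1})=(1-\theta Y/2)\,g(x_n)+(1-\theta^2Y)s_n\ge g(x_n)/4.$$

In particular, $x_{n+1}(k)>0$. Furthermore,

$$d_n=\frac{g(x_n)\sqrt Y}{2\|\nabla g\|}\le K\delta_k^+,$$

and $t_n\le K\delta_k^+$ because $g(x_n)>0$. So the component of the step along $-\xi^T$ has length at most $d_n+s_n\le K\delta_k^+<\epsilon_k$. It points towards the nearest point of $Z_k$ and does not reach that point. Hence $\Delta_{n+1}\le\Delta_n$, and $T_k(x_{n+1})=\hat T_k$ if $T_k$ is active.

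For every $\theta$ we have now obtained the first two inequalities of (21) at $n+1$. By (P3) and since $g$ is affine, we also have

$$T_k(x_n)>0\ge T_k(x_{n+1})\qquad\text{or}\qquad g(x_{n+1})\le g(x_n)/2.$$

The first alternative occurs at most once, because $\Delta_n$ is nonincreasing.

The coordinates beyond $k$ still equal those of $x_{n_1}$. So (19) shows that $x_n(k)$ and $x_{n+1}(k)$ are $a+o(1)$, uniformly in $n$. In the second alternative, therefore,

$$t_{n+1}=\delta_k^+(x_{n+1}(k)-\epsilon_k)-g(x_{n+1})\ge\delta_k^+(a/2-o(1))\ge\delta_k^+a/3\ge t_{m_k}.$$

In the one possible remaining step we have $t_n\ge t_{m_k}$, and Lemma 4.1(b) applies. This gives the last inequality of (21) and proves Claim 2.

By Claim 2 and (13),

$$\sum_n(t_n)_+^2\ge(J_k-1)(\delta_k^+a/3)^2\to\infty.$$

This contradicts (8), since $q(Ax_n)=\sqrt\sigma\,t_n$. □

*Proof of Theorem 4.1(ii)* Choose $u\in X$ with $\chi(u)=\kappa$, and start from

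$$x_0=\sum_{j\ge0}2^{-j}e_j+2u.$$

At each step, take $\xi_n$ to be a weighted subgradient of any one active piece. We say that this piece is *used*. By (15), each step changes only finitely many $\ell^2$-coordinates, so $c(x_n)>0$ for all $n$.

**Claim 3** *Each $v_n$ is a multiple $\tau u$ with $\tau>1$, and $\|v_n\|$ is nonincreasing. The piece $U_j$ can be active only if $u\in X_j$.*

Suppose that $v=\tau u$ with $\tau>1$, that $u\notin X_j$, and that $U_j(x)>0$. Since $\sim_j$ is transitive, $p_j(u)\le1-2^{-j}$. Hence

$$0<p_j(v)-1-\epsilon_j/2\le\tau-1-4\epsilon_j,\qquad d(x,Z_j)-\epsilon_j\ge\tau-1-2\epsilon_j>2\epsilon_j.$$

Thus $U_j(x)\le T_j(x)$, and $U_j$ is not active.

Only the pieces $T_j$ and $U_j$ move $v$. A use of $T_j$ leaves $v$ unchanged if $\|v\|\le1+\epsilon_j$. Otherwise it shrinks $v$ radially, to a norm of at least $1+\epsilon_j$. If $u\in X_j$, then $p_j(\tau u)=\tau$ and $\partial p_j(\tau u)=\{u\}$. A use of $U_j$ therefore applies (14) to $\tau-1-\epsilon_j/2$, which stays positive. Claim 3 follows by induction.

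The same description shows that $\|v_n\|\ge1+\epsilon_k$ for $n\le m_k$ and large $k$. By (16), $x_n(k)\ge2^{-k}$ for $n_1\le n\le m_k$ and large $k$. By (P1) and $c(x_n)\to0$, the index $m_k$ is finite. So Lemma 4.2 applies.

Fix a large $k$. Let $m'$ be the first $n\ge m_k$ with $x_n(k)\le2\epsilon_k$. It exists by weak convergence.

**Claim 4** *For $m_k\le n<m'$, only $T_k,U_k,B_k,R_k$ can be active.*

We argue by induction on $n<m'$. As long as only these pieces have been used, $\Delta_n$ is nonincreasing. So earlier stages are inactive by (P2), and $T_k$ is used at most once by (14) and (17). Also $R_k(x_n)\ge\phi_k$, so later stages are inactive by (P4). It remains to exclude $D_k$. If $u\notin X_k$, then $|\kappa-\kappa_k|>3\rho_k$, so there are three cases.

*Case 1: $u\notin X_k$ and $\kappa<\kappa_k-3\rho_k$.* By (18) and Lemma 4.1(b),

$$t_n\ge2^{(k-K)\sqrt{N_k}}\delta_k^+\qquad\text{for }m_k\le n\le m_k+\sqrt{N_k}.$$

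So $B_k$ and $D_k$ vanish in this range. Each use of $R_k$ before $m'$ has $\|x_{n+1}-x_n\|\ge d_n\ge\phi_k$. Since $m_k\to\infty$, (8) allows only $o(\phi_k^{-2})=o(\sqrt{N_k})$ such uses. Hence $m'<m_k+\sqrt{N_k}$, and the claim holds.

In the other two cases we first find an index $m\in[m_k,m')$ such that

$$t_m\le\delta_k^-\phi_k/2. \tag{22}$$

*Case 2: $u\notin X_k$ and $\kappa>\kappa_k+3\rho_k$.* By (18), $t_{m_k}\le2^{-(k-K)\sqrt{N_k}}\delta_k^-$. So $m=m_k$ satisfies (22).

*Case 3: $u\in X_k$.* The number $\|v_n\|-1-\epsilon_k/2$ is at least $\epsilon_k/2$ at $n=m_k$. Let $m$ be the first later index at which it is at most $2^{-N_k^2}$. By (P4), only $T_k$ and $U_k$ can be active for $m_k\le n<m$, so $x_n(k)$ does not change.

Each use of $U_k$ halves this number. A use of $T_k$ either leaves it unchanged or leaves it at least $\epsilon_k/2$. Hence $m$ is finite and $m-m_k\ge N_k^2-3k-1$. By Lemma 4.1(c), $\log_2t_m\le-N_k^2/K$. On the other hand, $\log_2(\delta_k^-\phi_k)=O(N_k^{3/2})$ by (13). This gives (22).

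In Cases 2 and 3, put $g=\delta_k^-R_k-t$. By (22), $g(x_m)\ge\delta_k^-\phi_k/2$. From $m$ on, each of $T_k$ and $U_k$ is used at most once, and such a step does not decrease $g$. By (P3), a use of $B_k$ gives $g(x_{n+1})\ge g(x_n)/2$. So by (P4), no piece after $B_k$ is active for $m\le n<\min\{m',m+J_k\}$.

When $B_k$ is used, $d_n\ge g(x_n)/3$, and therefore

$$\delta_k^-\phi_k\le g(x_n)+t_n\le3\|x_{n+1}-x_n\|+t_n.$$

By (8) and (13), this happens only $o(J_k)$ times. Hence $m'<m+J_k$, and Claim 4 is proved.

Between $m_k$ and $m'$, the pair $(x_n(k)-\epsilon_k,\ x_n(k+1)+\epsilon_k)$ thus either stays fixed or moves along $-\nabla\Phi_{\epsilon_k}$. By Lemma 2.2, its $\Psi_{\epsilon_k}$-value does not decrease. Claim 4 also gives $m'\le m_{k+1}$, so $x_{m'}(k+1)\le a_{k+1}$ by (16). Using (9), we obtain

$$a_k-\epsilon_k\le e^{2\epsilon_k}(a_{k+1}+2\epsilon_k),\qquad\text{and hence}\qquad a_{k+1}\ge a_k-K8^{-k}.$$

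This holds for all large $k$. Taking $k$ large enough, we conclude that

$$\inf_{j\ge k}x_{m_j}(j)\ge2^{-k}-2K8^{-k}>0.$$

So $\{x_n\}$ does not converge strongly. □

## 5 Classification and comparison results

**Theorem 5.1** *Fix $\alpha_n\ge0$ with $\sum\alpha_n^2<\infty$, and consider problems satisfying (A1) and (A2) with $\|A\|=1$.*

(i) *Every $E\subset(0,2)$ is the exceptional set of such a problem.*

(ii) *A set $E\subset(0,2)$ is the exceptional set of such a problem in separable Hilbert spaces if and only if $E$ is analytic.*

*Proof* Theorem 4.1 with $\sigma=1/2$ and $S=E/2$ gives (i) and the sufficiency in (ii).

For necessity, consider the tuples $(\gamma,\{x_n\},\{\xi_n\},\{\eta_n\})$ in $\mathbb R\times\mathcal H_1^{\mathbb N}\times\mathcal H_1^{\mathbb N}\times\mathcal H_2^{\mathbb N}$. This space is separable and completely metrizable. The conditions $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(Ax_n)$ are closed. We have

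$$P_{C_n}w=w-\|\xi_n\|^{-2}\big(c(x_n)+\langle\xi_n,w-x_n\rangle\big)_+\xi_n,$$

with $P_{C_n}w=w$ if $\xi_n=0$, and similarly for $Q_n$. So the recursion of Algorithm 2.1 is a Borel condition. So are the conditions that $0<\gamma<2$ and that $\{x_n\}$ is not a Cauchy sequence. The exceptional set is the projection of the resulting Borel set onto the first coordinate, and is therefore analytic. □

**Remark 5.1** Take for $E$ the irrational numbers in $(0,2)$. We obtain a problem in separable spaces on which Algorithm 2.1 converges strongly for all starting points and subgradients if and only if $\gamma$ is rational. In the same way, any prescribed $\gamma_0\in(0,2)$ can be made the only stepsize with this property, or the only one without it.

We next compare the two algorithms. We say that an algorithm with given parameters *succeeds* on a problem if all its sequences converge strongly, and *fails* otherwise.

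**Corollary 5.1** *Each of the following occurs for some problem with $\|A\|=1$ in separable spaces, for all admissible $\{\alpha_n\}$.*

(i) *Algorithm 2.1 succeeds for every $\gamma\in(1/2,2)$, while Algorithm 2.2 fails for every $\gamma<2$ and all admissible $l,\mu$.*

(ii) *Algorithm 2.1 fails for every $\gamma\in(1/2,2)$, while Algorithm 2.2 succeeds for every $\gamma<2$ and all admissible $l,\mu$.*

(iii) *Algorithm 2.1 succeeds for every $\gamma\in(0,2)$. Algorithm 2.2 with $l=0.4$ and $\mu=0.7$, the values used in [5], fails for every $\gamma\in[3,10)$, although all its accepted steps satisfy $\beta_n>2.8$.*

*Proof* For $\sigma=1/2$, the effective stepsize is $\gamma/2$ for Algorithm 2.1 and at most $1/4$ for Algorithm 2.2. Apply Theorem 4.1 with $S=(0,1/4]$ for (i), and with $S=(1/4,1)$ for (ii).

For (iii), take $\sigma=1/10$ and $S=(1/5,1)$. Algorithm 2.1 has $\lambda<1/5$. Algorithm 2.2 has $b\in(0.28,0.7]$, so $\lambda>1/5$. Since $F_n$ is $\sigma$-Lipschitz, either $\beta_n=\gamma$ or $\beta_n>\mu l/\sigma=2.8$. □

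By Remark 2.1, a generated sequence that does not converge strongly stays at a positive distance from $\Gamma$. Consider the stopping test $d(x_n,\Gamma)\le\varepsilon$. On each of these problems, the successful algorithm stops for every $\varepsilon>0$ and every starting point. The other has a run that never stops once $\varepsilon$ is small enough.

## 6 Concluding remarks

Under separate error bounds for $c$ and $q$, the two algorithms of [5] converge strongly from all starting points exactly when the CQ algorithm does, whatever their parameters. Without an error bound for $c$, the exceptional set of the fixed-step algorithm can be any analytic set in separable spaces, and any set at all in general, even though $q$ is linear. Neither algorithm dominates the other, and failure of the variable-step algorithm need not come from small accepted steps.

The examples are necessarily infinite-dimensional, and we do not claim that they explain the particular iteration counts reported in [5]. For Algorithm 2.2, Theorem 4.1 requires $\sigma\gamma<1$. We do not know whether this restriction can be removed, or whether $c$ can be taken continuously differentiable.

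## References

1. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
2. Byrne, C.L.: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441–453 (2002)
3. Yang, Q.: The relaxed CQ algorithm solving the split feasibility problem. Inverse Probl. **20**, 1261–1266 (2004)
4. Qu, B., Xiu, N.: A note on the CQ algorithm for the split feasibility problem. Inverse Probl. **21**, 1655–1665 (2005)
5. Dong, Q.-L., Yao, Y., He, S.: Weak convergence theorems of the modified relaxed projection algorithms for the split feasibility problem in Hilbert spaces. Optim. Lett. **8**, 1031–1046 (2014)
6. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
7. Bauschke, H.H., Matoušková, E., Reich, S.: Projection and proximal point methods: convergence results and counterexamples. Nonlinear Anal. **56**, 715–738 (2004)
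8. Bauschke, H.H., Tung, T.T.: A family of alternating projection examples whose Cesàro means fail to converge strongly. arXiv:2611.14829 (2026)
9. Passty, G.B.: Preservation of the asymptotic behavior of a nonlinear contraction semigroup by backward differencing. Houston J. Math. **7**, 103–110 (1981)
10. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403–419 (1991)
11. Peypouquet, J., Sorin, S.: Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. J. Convex Anal. **17**, 1113–1163 (2010)
12. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
13. Bauschke, H.H., Wang, C., Wang, X., Xu, J.: On subgradient projectors. SIAM J. Optim. **25**, 1064–1082 (2015)
14. Bauschke, H.H., Borwein, J.M.: On projection algorithms for solving convex feasibility problems. SIAM Rev. **38**, 367–426 (1996)
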